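\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Projections of non-Hermitian determinantal\\ point processes: universality and its price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
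Let $\XX$ be a determinantal point process (DPP) in dimension $d$, with a kernel that need not be Hermitian, and let $\XX_I$ be its projection onto the coordinates in $I\subseteq\{1,\dots,d\}$. We ask what these projections can be. We prove that every point process with locally finite intensity and compatible lower semicontinuous conditional densities has the same intensity, and exactly the same distribution in all proper coordinate projections, as some DPP. This covers Strauss processes and Latin hypercube sampling. We then determine the price for Latin hypercubes. If a projection of dimension $\iota\ge2$ of a DPP is a uniform Latin hypercube sample of $N\ge3$ points, then the kernel has rank at least $\sum_{k=1}^N\binom Nk^{\iota-1}$, and the supremum of the pair correlation function is at least $\binom{N}{\lfloor N/2\rfloor}^{\iota-1}$. Both values are attained when $\iota<d$. For $\iota\ge3$, we also give bounds, sharp up to logarithms, for all random Latin hypercubes with constant intensity. The lower bounds follow from a structure theorem: in a DPP with a fixed number of points, every conserved linear statistic of a bounded integer-valued function comes from a flow on a finite graph.
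\end{abstract}

\section*{Introduction}

A design for a computer experiment is a set of $N$ points in $[0,1]^d$. Since some factors may turn out to be inactive, one wants the design to remain well spread when coordinates are removed. Latin hypercubes \cite{McKay} and scrambled nets \cite{Owen} are built with this in mind. Determinantal point processes (DPPs) offer a different advantage, namely a closed form for all their moments. Can a DPP have the projections of a good design?

Mazoyer, Coeurjolly and Amblard \cite{MCA} studied the projections $\XX_I$ of a DPP $\XX$ for this purpose. For separable Hermitian kernels, they identified $\XX_I$ as a superposition of independent DPPs and computed the repulsion lost with each discarded coordinate. They left open the comparison with Gibbs processes and quasi-Monte-Carlo designs. In \cite{CMA}, they showed that a single DPP integrates regular functions of any subset of the coordinates with variance of order $N^{-1-1/d}$. This is the rate of Bardenet and Hardy \cite{BH}. Stratified sampling, which is also a DPP \cite{TGBG}, gives $N^{-1-2/d}$. Both exponents depend on the ambient dimension $d$, however few coordinates are kept.

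These works use Hermitian kernels, although the closed form of the moments does not require symmetry. Much less is known about general kernels; see \cite{Poinas} for finite spaces. The closest result to our constructions is due to Borodin \cite{Borodin}, who showed that the trajectory of a loop-free Markov chain is determinantal. To our knowledge, it was not known which distributions occur as projections of general DPPs, or how large a kernel is needed to produce a given design.

Our first result is that the projections are arbitrary, up to a regularity condition. Given a point process $\YY$ satisfying the lower semicontinuity Assumption~(H) below, one DPP on the same space has the intensity of $\YY$ and reproduces exactly all its proper projections (Theorem~\ref{thm:univ}). Moreover, $\YY$ itself is the projection of a DPP with a smooth kernel and one more coordinate. For designs and continuous kernels, lower semicontinuity is also necessary (Theorem~\ref{thm:lift}).

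Our second result is that, for Latin hypercubes, no kernel does this cheaply. For uniform Latin hypercube sampling, we compute the smallest possible rank of the kernel and the smallest possible supremum of the pair correlation function. Both are exponential in $N$ (Theorem~\ref{thm:exact}). For any random Latin hypercube with constant intensity in dimension at least three, a randomly shifted lattice is optimal for both criteria up to logarithms (Theorem~\ref{thm:all}). These bounds hold for all measurable complex kernels. They rest on a description of the conservation laws of a DPP (Theorem~\ref{thm:flow}), which we derive from weighted matroid intersection \cite{Edmonds,Frank}.

The second result is connected with the comparison of the permanent and the determinant. Grenet \cite{Grenet} wrote the $N\times N$ permanent as a determinant of size $2^N-1$, whereas the known general lower bounds are polynomial \cite{MR,OAI}. Landsberg and Ressayre \cite{LR} proved that this size is optimal under a symmetry assumption. We prove that it is optimal under a positivity assumption, with no symmetry (Corollary~\ref{cor:per}). As they do, we use a theorem of von zur Gathen \cite{vzG}.

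Section~\ref{sec:back} fixes the notation. Section~\ref{sec:univ} presents the universality results and Section~\ref{sec:price} the lower bounds. Section~\ref{sec:ex} gives examples and an application to Monte-Carlo integration. The main proofs are in the appendices.

\section{Background and notation}\label{sec:back}

\subsection{Point processes, projections and designs}

The intensity functions $\rho^{(k)}_\XX$ of a simple point process $\XX$ on a Borel set $B\subseteq\RR^d$ are defined, when they exist, by
\[
\EE\sum^{\neq}_{x^{(1)},\dots,x^{(k)}\in\XX}\phi\big(x^{(1)},\dots,x^{(k)}\big)=\int_{B^k}\phi\,\rho_\XX^{(k)}
\]
for all Borel $\phi\ge0$. We write $\rho_\XX=\rho^{(1)}_\XX$. The pair correlation function (pcf) is $g_\XX(x,y)=\rho^{(2)}_\XX(x,y)/(\rho_\XX(x)\rho_\XX(y))$, with $0/0=0$, and $\|g_\XX\|_\infty$ is its essential supremum. For $I\subseteq\overline d=\{1,\dots,d\}$ of cardinality $\iota$, the projection $\XX_I$ is the image of the counting measure $\XX$ under $x\mapsto x_I=(x_i)_{i\in I}$. It need not be locally finite if $\XX$ is infinite.

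An \emph{$N$-point design} is a point process on $[0,1]^d$ with exactly $N$ points. Its density, when it exists, is $\rho^{(N)}_\XX/N!$. Divide $[0,1]$ into $N$ equal intervals and let $\ell(s)\in\{1,\dots,N\}$, the \emph{level} of $s$, be the index of the interval containing $s$. A \emph{cell} is a product of such intervals. A design is a \emph{Latin hypercube} if, almost surely, each level occurs once in each coordinate. In a \emph{uniform Latin hypercube sample} \cite{McKay}, the levels are given by independent uniform permutations, one for each coordinate, and the points are then placed independently and uniformly in their cells.

\subsection{Determinantal point processes}

We call $\XX$ a DPP with kernel $K$ if $K:B\times B\to\CC$ is a Borel function and, for all $k\ge1$,
\[
\rho^{(k)}_\XX\big(x^{(1)},\dots,x^{(k)}\big)=\det\big[K(x^{(i)},x^{(j)})\big]_{i,j=1}^k\quad\text{almost everywhere}.
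\]
The rank $\rk K$ is the supremum of the ranks of these matrices. Thus a kernel $\sum_{j=1}^r\phi_j(x)\psi_j(y)$ has rank at most $r$. If $K$ is Hermitian, then $g_\XX\le1$, and integration gives $g_{\XX_I}\le1$ for every $I$ when the expected number of points is finite. We make no symmetry assumption.

All our constructions use the following form of \cite[Theorem~1.1]{Borodin}. Let $(e_n)_{n\ge1}$ be a Markov chain, possibly killed, whose states at different times belong to disjoint countable sets. Let $w_e$ be the probability that it visits the state $e$. We keep only the states with $w_e>0$, and set
\[
\gamma(e,e')=\frac{\PP(\text{the chain visits $e$ and, strictly later, $e'$})}{w_e\,w_{e'}}.
\]

\begin{lemma}[Borodin]\label{lem:chain}
Let $(A_e)$ be disjoint Borel subsets of $\RR^d$. Let $\rho:\RR^d\to[0,\infty)$ be locally integrable and zero outside their union, with $\int_{A_e}\rho=w_e$. For each visited state $e$, draw an independent point with density $\rho\one_{A_e}/w_e$. These points form a DPP with kernel
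\begin{equation}\label{eq:kernel}
K(x,y)=\sqrt{\rho(x)\rho(y)}\,\big(1-\gamma(e,e')\big),\qquad x\in A_e,\ y\in A_{e'},
\end{equation}
and $K=0$ elsewhere. Its intensity is $\rho$, and its pcf is $\gamma(e,e')+\gamma(e',e)$ where $\rho(x)\rho(y)>0$.
\end{lemma}

The short proof is recalled in Appendix~\ref{app:univ}.

\section{DPPs with prescribed projections}\label{sec:univ}

\subsection{All proper projections at once}

Let $\YY$ be a point process on $\RR^d$. Put $\Lambda_n=[-n,n]^d$ and $\omega_n=\YY\setminus\Lambda_n$.

\begin{description}[style=unboxed,leftmargin=0cm]
\item[Assumption (H)] The expected number of points of $\YY$ in each bounded set is finite. Moreover, there are Borel functions $p_n(\mathbf x\mid\omega)\in[0,\infty]$, symmetric in the finite tuple $\mathbf x$ of points of $\Lambda_n$, such that almost surely, for all $n\ge1$:
\begin{enumerate}[label=(\alph*)]
\item $p_n(\cdot\mid\omega_n)$ is a conditional density of $\YY\cap\Lambda_n$ given $\omega_n$, with respect to the unit rate Poisson process on $\Lambda_n$;
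\item $p_n(\cdot\mid\omega_n)$ is lower semicontinuous on $\Lambda_n^k$ for every $k$;
\item for some $c\in(0,\infty)$ depending on $n$ and $\omega_n$, and for all $\mathbf x$,
\[
p_{n+1}\big(\mathbf x\cup(\omega_n\cap\Lambda_{n+1})\mid\omega_{n+1}\big)=c\,p_n(\mathbf x\mid\omega_n).
\]
\end{enumerate}
\end{description}

The compatibility condition (c) always holds for almost every $\mathbf x$, so it is automatic for continuous densities. For a design, (H) holds as soon as there is a lower semicontinuous density: one sets it to zero when a point lies outside $(0,1)^d$. In particular, it holds if the density is continuous almost everywhere, since one may then take its lower semicontinuous envelope.

\begin{theorem}\label{thm:univ}
Let $\YY$ satisfy (H) and let $\varepsilon>0$. There is a DPP $\XX$ on $\RR^d$, with a real kernel, such that:
\begin{enumerate}[label=(\roman*)]
\item $\rho_\XX=\rho_\YY$ almost everywhere;
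\item for each $i\in\overline d$, there is a coupling in which $\XX$ is obtained from $\YY$ by moving each point by at most $\varepsilon$, parallel to the $i$th axis. In particular,
\[
\XX_I\text{ has the same distribution as }\YY_I\text{ for every }I\subsetneq\overline d;
\]
\item on each bounded set, the distribution of $\XX$ is absolutely continuous with respect to that of $\YY$.
\end{enumerate}
\end{theorem}

By (iii), if $\YY$ is an $N$-point design, a Latin hypercube, a net or a hard-core process, then so is $\XX$. The idea of the proof is to write $\YY$ as independent points in a random sequence of small cubes. The position of each point within its cube is then made to record all the previous cubes, which turns the process into a Markov chain. The record is spread over the $d$ coordinates so that it disappears when any one of them is removed.

\subsection{Smooth kernels and the role of semicontinuity}

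With one additional coordinate, ranging over $\RR$, the kernel can be smooth.

\begin{theorem}\label{thm:lift}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every point process on $\RR^d$ satisfying (H) is the projection of a DPP on $\RR^{d+1}$ with a real $C^\infty$ kernel.
\item An $N$-point design on $[0,1]^d$ is the projection of a DPP on $\RR^{d+1}$ with a continuous kernel if and only if it has a lower semicontinuous density.
\item There is a $3$-point design on $[0,1]$, with a bounded density, which is not the projection of any DPP on $[0,1]\times\RR^m$, for any $m\ge0$.
\end{enumerate}
\end{theorem}

By (iii), the existence of a density is not enough, even if all measurable kernels are allowed.

\section{The price of Latin hypercube projections}\label{sec:price}

\subsection{Conservation laws of a DPP}

Being a Latin hypercube means that certain linear statistics are constant. The next result shows how such a constraint must arise in a DPP. Each point $x$ can be read as an arrow from a tail $t(x)$ to a head $h(x)$, so that the net number of arrows entering any given vertex is not random.

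\begin{theorem}\label{thm:flow}
Let $\XX$ be a DPP on $[0,1]^d$ with kernel $K$ and exactly $N\ge2$ points. Let $f:[0,1]^d\to\ZZ^q$ be a bounded Borel function such that $\sum_{x\in\XX}f(x)$ is almost surely constant. Then there are bounded Borel functions $t,h:[0,1]^d\to\ZZ^q$, with $h-t=f$, such that:
\begin{enumerate}[label=(\roman*)]
\item the signed measure $D=\sum_{x\in\XX}(\delta_{h(x)}-\delta_{t(x)})$ is almost surely constant;
\item $h$ takes at most $\rk K$ values.
\end{enumerate}
Suppose in addition that, for some Borel map $c$ from $[0,1]^d$ to a finite set $\mathcal C$, the polynomial $F(y)=\EE\prod_{x\in\XX}y_{c(x)}$ has a critical set $\{\nabla F=0\}$ of codimension at least $5$ in $\CC^{\mathcal C}$. Then $t$ and $h$ can be chosen so that, moreover,
\begin{enumerate}[label=(\roman*),start=3]
\item $D=\delta_{v'}-\delta_v$ for some $v,v'\in\ZZ^q$.
\end{enumerate}
\end{theorem}

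Conversely, (i) implies that $\sum_{x\in\XX}f(x)=\int v\,D(\de v)$ is constant. The theorem reaches the pcf in the following way. If $v$ is not an atom of $D$, an arrow entering $v$ forces an arrow to leave $v$. When $v$ is rarely visited, this is a strong positive correlation.

\subsection{Uniform Latin hypercube sampling}

\begin{theorem}\label{thm:exact}
Let $N\ge3$ and $I\subseteq\overline d$ with $\iota\ge2$. Let $\XX$ be a DPP on $[0,1]^d$, with kernel $K$, such that $\XX_I$ is a uniform Latin hypercube sample of $N$ points. Then
\begin{equation}\label{eq:exact}
\rk K\ \ge\ \sum_{k=1}^N\binom Nk^{\iota-1}
\qquad\text{and}\qquad
\|g_\XX\|_\infty\ \ge\ \binom{N}{\lfloor N/2\rfloor}^{\iota-1}.
\end{equation}
If $I\ne\overline d$, there is such a DPP, with constant intensity, for which both are equalities.
\end{theorem}

The pcf of $\XX_I$ is at most $(N/(N-1))^{\iota-1}$. Hence an exponentially large correlation must be present in $\XX$, and the projection averages it out. Taking $I=\overline d$, we see that uniform Latin hypercube sampling is not a DPP when $d\ge2$ and $N\ge3$. The restriction to proper projections in Theorem~\ref{thm:univ} is therefore necessary.

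For $\iota=2$, the first bound has an algebraic form. Let $\per_N(y)=\sum_\sigma\prod_iy_{i,\sigma(i)}$, where $\sigma$ ranges over the permutations of $\{1,\dots,N\}$. By splitting the coefficient matrices into rank one terms, any affine determinantal representation of size $r$ can be written
\begin{equation}\label{eq:per}
\per_N(y)=\det\Big(A_0+\sum_{e\in E}y_{c(e)}\,u_ev_e^\top\Big),
\end{equation}
with $E$ finite, $c:E\to\{1,\dots,N\}^2$, $A_0\in\CC^{r\times r}$ and $u_e,v_e\in\CC^r$.

\begin{corollary}\label{cor:per}
Let $N\ge3$. If \eqref{eq:per} holds and the polynomial $\det(A_0+\sum_ez_eu_ev_e^\top)$ in the independent variables $z_e$ has nonnegative coefficients, then $r\ge2^N-1$.
\end{corollary}

Grenet's representation \cite{Grenet} satisfies this assumption, so the bound is optimal. In contrast with lower bounds for monotone computation \cite{JS}, complex entries and arbitrary cancellations within each coefficient are allowed. The corollary gives no bound for unrestricted representations.

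\subsection{Latin hypercubes with constant intensity}

For unbiased integration, any Latin hypercube with constant intensity will do. In dimension at least three, even this weaker requirement rules out a pcf that stays bounded as $N$ grows.

\begin{theorem}\label{thm:all}
For each $\iota\ge3$, there are $c_\iota>0$ and $N_\iota$ with the following property. Let $\XX$ be a DPP on $[0,1]^d$, with kernel $K$, and let $|I|=\iota$. If $\XX_I$ is a Latin hypercube with $N\ge N_\iota$ points and constant intensity, then
\[
\rk K\ \ge\ \frac{c_\iota\,N^{\iota}}{(\log N)^{\iota+1}}
\qquad\text{and}\qquad
\|g_\XX\|_\infty\ \ge\ \frac{c_\iota\,N^{\iota-1}}{(\log N)^{\iota+1}}.
\]
\end{theorem}

Section~\ref{sec:lattice} shows that both powers of $N$ are optimal.

\section{Examples}\label{sec:ex}

\subsection{Gibbs processes}

The Strauss process has activity $z>0$, range $R>0$ and interaction parameter $a\in[0,1]$. Its conditional density is proportional to $z^{|\mathbf x|}a^{s}$, where $s$ counts the pairs at distance at most $R$ with at least one point in $\mathbf x$. This function is lower semicontinuous, condition (c) follows from the additivity of $s$, and the intensity is at most $z$. Thus every Strauss process on $\RR^d$, including the hard-core process at any activity, is the projection of a DPP with a smooth kernel.

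The same holds for the $\mathrm{Sine}_\beta$ process for every $\beta>0$, because its conditional densities, computed in \cite{DHLM}, are continuous.

\subsection{Shifted lattices}\label{sec:lattice}

Let $a\in\ZZ^d$ have all its coordinates coprime to $N$, and let $s$ be uniform on $(\ZZ/N\ZZ)^d$. Let $\XX$ have one independent uniform point in each of the cells with levels $s+ka$ modulo $N$, for $k=1,\dots,N$. This is a shifted and jittered rank-one lattice (see e.g.\ \cite{WG}). It is a Latin hypercube with constant intensity.

Fix a nonempty $I$ and $i_0\in I$, and list the cells occupied by $\XX_I$ by increasing level in coordinate $i_0$. Each cell is occupied with probability $N^{1-\iota}$ and determines all the others. By Lemma~\ref{lem:chain}, \emph{every} projection $\XX_I$ is a DPP, with kernel
\[
K_I(x,y)=N-N^{\iota}\,\one\big\{\ell(y)-\ell(x)\in\ZZ a_I \bmod N,\ \ \ell(x_{i_0})<\ell(y_{i_0})\big\},
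\]
where $\ell$ acts on each coordinate. This kernel is constant on pairs of cells, so $\rk K_I\le N^\iota$. Also, $\|g_{\XX_I}\|_\infty=N^{\iota-1}$ for $N\ge2$. Adding independent uniform coordinates changes neither quantity, so Theorem~\ref{thm:all} is sharp up to its logarithmic factor.

\subsection{Scrambled nets and Monte-Carlo integration}

We return to the integration problem of \cite{MCA,CMA}. For a function $f_I$ on $[0,1]^\iota$, let $\widehat\mu_{\XX_I}(f_I)=N^{-1}\sum_{u\in\XX_I}f_I(u)$.

\begin{corollary}
Let $b\ge d$ be a prime. For each $N=b^m$, $m\ge1$, there is a DPP $\XX$ on $[0,1]^d$ with $N$ points and constant intensity such that, for every nonempty $I\subseteq\overline d$ and every $f_I\in C^\infty([0,1]^\iota)$, the estimator $\widehat\mu_{\XX_I}(f_I)$ is unbiased for $\int f_I$ and
\[
\operatorname{Var}\widehat\mu_{\XX_I}(f_I)=O\big(N^{-3}(\log N)^{\iota-1}\big).
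\]
\end{corollary}

\begin{proof}
Let $\YY$ be the nested uniform scrambling of a $(0,m,d)$-net in base $b$, which exists by \cite{Faure}. Each $\YY_I$ is a scrambled $(0,m,\iota)$-net and satisfies the variance bound by \cite{Owen}. In each coordinate, the first $m$ digits of the points are distinct, so the later digits are independent and uniform. Hence $\YY$ has a density which is constant on products of cells, and (H) holds. Apply Theorem~\ref{thm:univ} with $\varepsilon=N^{-2}$. For $I\ne\overline d$, the two estimators have the same distribution. For $I=\overline d$, they can be coupled so as to differ by $O(N^{-2})$.
\end{proof}

For smooth integrands, this replaces the rate $N^{-1-1/d}$ of \cite{CMA} by one whose exponent does not depend on $d$. The rate is inherited from the net, and we claim no computational gain over using the net itself.

\section*{Conclusion}

Under Assumption (H), the intensity and the proper projections of a point process can always be reproduced by a DPP. The determinantal structure instead restricts how cheaply this can be done. We have found the exact cost, in rank and in pair correlation, for uniform Latin hypercube sampling, and the cost up to logarithms for Latin hypercubes with constant intensity in dimension at least three. We have not obtained the analogue of Theorem~\ref{thm:all} for $\iota=2$. Our general constructions are not translation invariant, and we do not know which stationary processes are projections of stationary DPPs.

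\appendix

\section{Proofs of Lemma~\ref{lem:chain} and Theorem~\ref{thm:univ}}\label{app:univ}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Take $x^{(i)}\in A_{e^i}$, $i=1,\dots,k$, ordered so that the times of the states $e^i$ are nondecreasing. The matrix $\Gamma=[\gamma(e^i,e^j)]$ is strictly upper triangular. In $[1-\Gamma_{ij}]$, subtract the last row from the others and expand along the first column. This gives
\[
\det\big[K(x^{(i)},x^{(j)})\big]=\prod_{i=1}^k\rho(x^{(i)})\prod_{i=1}^{k-1}\Gamma_{i,i+1}.
\]
If two times coincide, this vanishes. So does $\rho^{(k)}$, since each time produces at most one point. Otherwise, by the Markov property, it equals $\PP(e^1,\dots,e^k\text{ are visited})\prod_i\rho(x^{(i)})/w_{e^i}$, which is $\rho^{(k)}$.
\end{proof}

\begin{lemma}\label{lem:cubes}
Under (H), for each $\varepsilon\in(0,1]$, there is a random finite or infinite sequence $Q^1,Q^2,\dots$ of dyadic cubes, with sides at most $\varepsilon$, such that one independent uniform point in each $Q^j$ gives a process distributed as $\YY$.
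\end{lemma}

\begin{proof}
Set $\Lambda_0=\emptyset$. Let $\tau=(\tau_n)_{n\ge1}$ be a sequence of powers of $2$, all at most $\varepsilon$, and tile each $\Lambda_n\setminus\Lambda_{n-1}$ by dyadic cubes of side $\tau_n$. Almost surely, no point of $\YY$ lies on the boundary of a dyadic cube, so each $y\in\YY$ belongs to a unique closed tile $Q_\tau(y)$. Writing $\YY\cap\Lambda_n=\{y^1,\dots,y^k\}$, define $\varphi_{\tau,0}=1$ and
\[
\varphi_{\tau,n}=\frac{\min\{p_n(x^1,\dots,x^k\mid\omega_n):\ x^j\in Q_\tau(y^j)\text{ for all }j\}}{p_n(y^1,\dots,y^k\mid\omega_n)}\in[0,1].
\]
The denominator is almost surely positive and finite. The numerator is measurable for the completed distribution $\PP$ of $\YY$, by the projection theorem.

By (c), $\varphi_{\tau,n}$ is also the corresponding ratio for $p_{n+1}$, with the points in $\Lambda_{n+1}\setminus\Lambda_n$ held fixed. Hence $\varphi_{\tau,n}$ decreases in $n$, to a limit $\varphi_\tau$. The minimum of a lower semicontinuous function over decreasing compact sets converges to its minimum over their intersection. By (b), it follows that $\varphi_{\tau,n+1}\uparrow\varphi_{\tau,n}$ as $\tau_{n+1}\downarrow0$, with $\tau_1,\dots,\tau_n$ fixed. Choosing the $\tau_n$ successively, we can therefore make $\EE\varphi_\tau$ arbitrarily close to $1$. Refining the tiles increases $\varphi_\tau$. So there are successively finer sequences $\tau^1,\tau^2,\dots$ with $\varphi_{\tau^j}\uparrow1$ almost surely. With $\varphi_{\tau^0}=0$, we obtain a decomposition into nonnegative measures,
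\begin{equation}\label{eq:mix}
\PP=\sum_{j\ge1}(\varphi_{\tau^j}-\varphi_{\tau^{j-1}})\,\PP .
\end{equation}

Consider the operation that redraws each point of $\Lambda_m$ independently and uniformly in its $\tau$-tile. For $n\ge m$, it preserves the measure $\varphi_{\tau,n}\PP$. Indeed, for fixed $\omega_n$, the density of this measure with respect to the Poisson process is the numerator above, which depends only on the numbers of points in the tiles. Letting $n\to\infty$ and then $m\to\infty$, we see that $\varphi_\tau\PP$ is preserved when all points are redrawn. It is then also preserved by redrawing in finer tiles. Thus the $j$th term of \eqref{eq:mix} is preserved by redrawing in the $\tau^j$-tiles. To conclude, sample $j$ and a configuration according to \eqref{eq:mix}, and list the occupied $\tau^j$-tiles with multiplicity.
\end{proof}

The next lemma is a form of the extreme point argument used for sets with given marginals in \cite{GKRS}.

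\begin{lemma}\label{lem:pure}
Let $(Q_e)$ be a countable family of dyadic cubes of side at most $1$. Let $w_e>0$ be such that $\rho=\sum_ew_e\one_{Q_e}/|Q_e|$ is locally integrable. There are disjoint Borel sets $A_e\subseteq Q_e$, covering $\{\rho>0\}$ up to a null set, such that
\begin{equation}\label{eq:marg}
\int_{A_e}\rho\,\phi=\frac{w_e}{|Q_e|}\int_{Q_e}\phi
\end{equation}
for every bounded Borel function $\phi$ depending on at most $d-1$ coordinates.
\end{lemma}

\begin{proof}
Consider the families $(\pi_e)$ of nonnegative functions $\pi_e\in L^\infty(Q_e)$, extended by zero, such that $\sum_e\pi_e\le1$ and \eqref{eq:marg} holds with $\int\pi_e\rho\phi$ on the left. They form a convex set, which is compact for the product of the weak-$*$ topologies. It contains $\pi_e=w_e\one_{Q_e}/(|Q_e|\rho)$. By the Krein--Milman theorem, it has an extreme point $(\pi_e)$. Taking $\phi=1$ shows that $\rho\sum_e\pi_e$ and $\rho$ have the same finite integral on each unit dyadic cube. Hence $\sum_e\pi_e=1$ almost everywhere on $\{\rho>0\}$.

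Suppose that, for some $e\ne e'$ and $\eta>0$, both $\rho\pi_e$ and $\rho\pi_{e'}$ are at least $\eta$ on a set $U$ of positive measure. Translations are continuous in $L^1$, so $\bigcap_{\sigma\in\{0,1\}^d}(U-s\sigma)$ has positive measure for some $s>0$. Take a subset $U'$ of it with positive measure and diameter less than $s$, and put
\[
\psi=\eta\sum_{\sigma\in\{0,1\}^d}(-1)^{\sigma_1+\dots+\sigma_d}\,\one_{U'+s\sigma}.
\]
Then $\psi\ne0$, $|\psi|\le\eta\one_U$, and $\psi$ integrates to zero along lines parallel to any axis. Replacing $(\pi_e,\pi_{e'})$ by $(\pi_e\pm\psi/\rho,\pi_{e'}\mp\psi/\rho)$ preserves all the constraints, which contradicts extremality. Hence the $\pi_e$ are almost everywhere the indicators of disjoint sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
We may assume $\varepsilon\le1$. Take the cubes of Lemma~\ref{lem:cubes}. The initial segments $e_n=(Q^1,\dots,Q^n)$ form a Markov chain, killed when the sequence ends, because each state determines the past. If $Q_e$ denotes the last cube of $e$, then $\rho_\YY=\sum_ew_e\one_{Q_e}/|Q_e|$. Apply Lemma~\ref{lem:pure}, and then Lemma~\ref{lem:chain}, to a version $\rho$ of $\rho_\YY$. This gives a DPP $\XX$ satisfying (i).

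Given the chain, $\XX$ and $\YY$ have one independent point for each visited state $e$, with respective densities $\rho\one_{A_e}/w_e$ and $\one_{Q_e}/|Q_e|$. By \eqref{eq:marg}, these two points of $Q_e$ can be coupled to agree in all coordinates except the $i$th. This proves (ii). The first distribution is absolutely continuous with respect to the second, and only finitely many of the cubes $Q^j$ meet a given bounded set. This proves (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:lift}}

\begin{proof}[Proof of (i)]
On an open cube, there is a locally finite family of nonnegative, smooth, compactly supported functions whose squares sum to $1$. So the uniform distribution on a cube is a countable mixture of densities with smooth square roots. In Lemma~\ref{lem:cubes}, replace each cube by an independently chosen component of this mixture. Take the initial segments of the resulting sequence of densities as states, and let $q_e$ be the last density of $e$.

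Assign distinct integers $m_e$ to the states, and fix a nonnegative $\chi\in C_c^\infty((0,1))$ with $\int\chi^2=1$. Apply Lemma~\ref{lem:chain} with
\[
A_e=\RR^d\times(m_e,m_e+1),\qquad \rho(x,u)=w_e\,q_e(x)\,\chi(u-m_e)^2\quad\text{on }A_e .
\]
The resulting DPP projects onto $\YY$. Its kernel \eqref{eq:kernel} is a locally finite sum of smooth functions.
\end{proof}

\begin{proof}[Proof of (ii)]
Sufficiency follows from (i). Conversely, the $N$th intensity function of the projection is the integral of $\det[K((x^{(i)},u_i),(x^{(j)},u_j))]$ over $u\in\RR^N$. If $K$ is continuous, the integrand is continuous and nonnegative. Fatou's lemma gives lower semicontinuity.
\end{proof}

\begin{proof}[Proof of (iii)]
Call $U\subseteq[0,1]^3$ a \emph{pair set} if it is the intersection of three Borel sets, each depending on only two coordinates. Three applications of the Cauchy--Schwarz inequality (the box norm inequality, see \cite{Gowers}) give, for every pair set $U$,
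\[
\Big|\int_U\mathrm e^{2\mathrm i\pi a x_1x_2x_3}\,\de x\Big|^8\le\int_{[0,1]^6}\mathrm e^{2\mathrm i\pi a(x_1-x_1')(x_2-x_2')(x_3-x_3')}\,\de x\,\de x'.
\]
The right side tends to $0$ as $|a|\to\infty$, by the Riemann--Lebesgue lemma.

For $n\ge1$, let $\psi_n\ge0$ be smooth and $1$-periodic, with mean $1$, and zero outside $(0,4^{-n})+\ZZ$. Its Fourier series converges absolutely. Therefore $\int_U\psi_n(ax_1x_2x_3)\,\de x\to|U|$ as $a\to\infty$, uniformly over pair sets. Choose $a_n$ so large that the error is at most $1/n$, and that
\[
G_n=\{x\in[0,1]^3:\ a_nx_1x_2x_3\in(0,4^{-n})+\ZZ\}
\]
has measure at most $2\cdot4^{-n}$. The latter is possible by Weyl's criterion. The symmetric set $S=[0,1]^3\setminus\bigcup_nG_n$ has measure at least $1/3$. A pair set $U$ with $|U|>1/n$ meets $G_n$ in positive measure. Hence no pair set of positive measure is contained in $S$, even up to a null set.

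Suppose that the design with density $\one_S/|S|$ is the projection of a DPP with kernel $K$. Write $z_i=(x_i,u_i)$. The set where $\det[K(z_i,z_j)]_{i,j\le3}\ne0$ has positive measure, and $x\in S$ almost everywhere on it. Since the invertible matrices form an open set, it is a countable union of sets of the form $\{K(z_i,z_j)\in O_{ij}\text{ for all }i,j\}$, with open discs $O_{ij}$. One of these has positive measure. By Fubini's theorem, one of its sections at fixed $(u_1,u_2,u_3)$ has positive measure and lies in $S$ up to a null set. This section is a pair set, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:flow}}

We use Frank's weight splitting theorem \cite{Frank} in the following form. \emph{Let two matroids on a finite set have a common base, and let $w$ be a real weight function. Then $w=w_1+w_2$, where every common base of maximum $w$-weight has maximum $w_i$-weight among the bases of the $i$th matroid, for $i=1,2$.} This also follows by linear programming duality from Edmonds' theorem \cite{Edmonds} that the convex hull of the common bases is the intersection of the two base polytopes.

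We also use the following elementary fact. Consider a finite family of arrows with no directed cycle, and let $D$ be the sum of $\delta_{\mathrm{head}}-\delta_{\mathrm{tail}}$ over the family. Let $|D^+|$ be the mass of its positive part. Then the family splits into $|D^+|$ directed paths, each going from a negative atom of $D$ to a positive atom.

\begin{lemma}\label{lem:finite}
Let $E$ be finite, and let $M\in\CC^{E\times E}$ have principal minors $\det M_S=0$ for all $|S|>N$. Let $\cS=\{S:|S|=N,\ \det M_S\ne0\}$. Suppose that $\cS$ covers $E$ and contains two disjoint sets. Let $w:E\to(1,1+1/N)$ have the same sum on all $S\in\cS$. Then there are $t,h:E\to\RR$, with $h-t=w$, such that:
\begin{enumerate}[label=(\alph*)]
\item $D=\sum_{e\in S}(\delta_{h(e)}-\delta_{t(e)})$ is the same for all $S\in\cS$;
\item $h$ takes at most $\rk M$ values;
\item $\sum_{S\in\cS}\det M_S\prod_{e\in S}z_e=\det A(z)$ for a matrix $A(z)$ with affine entries such that $A(0)$ has corank at least $|D^+|$.
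\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_e$ and $b_e$ be the $e$th rows of $M$ and of the identity matrix, regarded as $2|E|$ distinct elements. For $S\subseteq E$, let $T(S)$ be the matrix whose $e$th row is $a_e$ if $e\in S$ and $b_e$ otherwise. Then $\det T(S)=\det M_S$. We identify $T(S)$ with its set of rows.

The first matroid is given by linear independence, and the second has the sets $T(S)$ as its bases. Give $a_e$ the weight $w(e)$ and $b_e$ the weight $0$. Then $T(S)$ has weight less than $N$ if $|S|<N$, and more than $N$ if $|S|=N$. So the common bases of maximum weight are exactly the $T(S)$ with $S\in\cS$.

Split the weight as $w_1+w_2$. Each of $a_e$ and $b_e$ belongs to some $T(S)$ with $S\in\cS$, and these maximize $w_2$ in the second matroid. Hence $w_2(a_e)=w_2(b_e)$. Setting
\[
h(e)=w_1(a_e),\qquad t(e)=w_1(b_e),
\]
we obtain $h-t=w$.

Let $s_1>s_2>\cdots$ be the values of $w_1$. Let $L_j$ be the span of the vectors with $w_1\ge s_j$, let $L_0=\{0\}$, and write $L_j=L_{j-1}\oplus W_j$. Call $T(S)$ \emph{balanced} if it has exactly $\dim W_j$ rows of $w_1$-weight $s_j$, for every $j$. By the greedy algorithm, an invertible $T(S)$ maximizes $w_1$ in the first matroid if and only if it is balanced. Since all $T(S)$ have the same $w_2$-weight,
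\begin{equation}\label{eq:bal}
S\in\cS\iff T(S)\text{ is invertible and balanced}.
\end{equation}
For $S\in\cS$, counting the rows of weight $s_j$ gives
\begin{equation}\label{eq:dim}
\#\{e\in S:h(e)=s_j\}-\#\{e\in S:t(e)=s_j\}=\dim W_j-\#\{e\in E:t(e)=s_j\}.
\end{equation}
The right side does not depend on $S$, which proves (a).

For a row $u$ of weight $s_j$, let $\bar u$ be its component in $W_j$. Let $\bar T(S)$ be obtained from $T(S)$ by replacing each row $u$ by $\bar u$. If $T(S)$ is not balanced, some $W_j$ contains too many rows of $\bar T(S)$, so $\det\bar T(S)=0$. If it is balanced, then in a basis adapted to $\bigoplus_jW_j$, and after sorting the rows, $T(S)$ is block triangular and $\bar T(S)$ is its block diagonal part. So their determinants agree. By \eqref{eq:bal},
\[
\det\bar T(S)=\one\{S\in\cS\}\,\det M_S\qquad\text{for all }S\subseteq E.
\]
As $\cS$ covers $E$, every $\bar a_e$ is nonzero. Rows $a_e$ with distinct values of $h(e)$ are therefore linearly independent, which proves (b).

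Let $A(z)$ have rows $\bar b_e+z_e\bar a_e$. Multilinearity gives the identity in (c). By \eqref{eq:dim}, the rows $\bar b_e$ with $t(e)=s_j$ span a subspace of $W_j$ of codimension at least $\max(D(\{s_j\}),0)$. Summing over $j$ bounds the corank of $A(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
\emph{Step 1: finite samples.} Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]^d$, and let $K_S=[K(\xi_i,\xi_j)]_{i,j\in S}$. Almost surely, $\det K_S=0$ for every finite $S$ with $|S|>N$, because $\rho_\XX^{(k)}=0$ for $k>N$. Let $\cS_m$ be the family of $N$-subsets $S$ of $\{1,\dots,m\}$ with $\det K_S\ne0$, and let $E_m$ be its union. The density of $\XX$ is $\det[K(x^{(i)},x^{(j)})]/N!$. Hence, almost surely, $\sum_{j\in S}f(\xi_j)$ is the same for all $S\in\cS_m$, and $\cS_m$ contains two disjoint sets for large $m$.

Fix an injective additive map $\theta:\ZZ^{q+1}\to\RR$ such that $\theta(f(x),1)\in(1,1+1/N)$ for all $x$. For this, take rationally independent coefficients, with the last one in that interval and the others small. Apply Lemma~\ref{lem:finite} on $E_m$ with $w(j)=\theta(f(\xi_j),1)$.

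The resulting arrows $t(j)\to h(j)$ form a graph with real vertices and no directed cycle. Each arrow belongs to some $S\in\cS_m$, hence to a path of length at most $N$ starting at one of the at most $N$ negative atoms of $D$. So every connected component has diameter at most $N(2N+1)$. Choose a root $v_0$ in each component, and map each of its vertices $v$ to the first $q$ coordinates of $\theta^{-1}(v-v_0)$. We obtain maps $t_m,h_m:E_m\to\ZZ^q$, bounded independently of $m$, with $h_m(j)-t_m(j)=f(\xi_j)$. The map $h_m$ takes at most $\rk K$ values, and
\begin{equation}\label{eq:Dm}
\sum_{j\in S}(\delta_{h_m(j)}-\delta_{t_m(j)})=D_m\qquad\text{for all }S\in\cS_m,
\end{equation}
where $D_m$ is the image of $D$. In particular, $|D_m^+|\le|D^+|$.

\emph{Step 2: under the additional assumption, $|D_m^+|\le1$ for large $m$.} This step adapts von zur Gathen's argument \cite{vzG}; see also \cite[Proposition~2.1]{ABV}. Substituting $z_j=y_{c(\xi_j)}$ in Lemma~\ref{lem:finite}(c) gives
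\[
F_m(y):=\sum_{S\in\cS_m}\det K_S\prod_{j\in S}y_{c(\xi_j)}=\det A_m(y),
\]
where $A_m$ is affine and $A_m(0)$ has corank at least $|D_m^+|$. By the strong law for $U$-statistics with integrable kernels \cite{Hoeffding}, the coefficients of $m^{-N}F_m$ converge almost surely to those of $F$.

The set $\{\nabla F=0\}$ is a cone of codimension at least $5$. So some $5$-dimensional subspace $L\subseteq\CC^{\mathcal C}$ meets it only at $0$. By homogeneity and compactness of the unit sphere, $\nabla F_m$ has no zero in $L\setminus\{0\}$ for large $m$.

The square matrices of corank at least $2$ form an irreducible variety of codimension $4$, on which the gradient of the determinant vanishes. If $A_m(0)$ belonged to this variety, its preimage under $A_m|_L$ would be nonempty, hence of dimension at least $5-4=1$. But $\nabla F_m$ vanishes on this preimage, a contradiction.

\emph{Step 3: passage to the limit.} For a finitely supported integer-valued measure $D'$ on $\ZZ^q$ and $\mathbf v\in(\ZZ^q)^N$, define the integrable function
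\[
\Phi_{D',\mathbf v}\big(x^{(1)},\dots,x^{(N)}\big)=\big|\det[K(x^{(i)},x^{(j)})]\big|\ \one\Big\{\sum_{i=1}^N(\delta_{v_i}-\delta_{v_i-f(x^{(i)})})\ne D'\Big\}.
\]
There are countably many such functions $\Phi$. For each, fix a sequence of continuous functions $\Psi$ converging to it in $L^1$. Fix a realization of $(\xi_j)$ for which the previous steps hold, the empirical measures converge weakly to Lebesgue measure, and the strong law for $U$-statistics holds for all the functions $|\Phi-\Psi|$.

Pass to a subsequence along which $D_m$ is a fixed measure $D$ and the range of $h_m$ is a fixed set $H$. Thus $|H|\le\rk K$. Extend $h_m$ arbitrarily to $\{1,\dots,m\}$, with values in $H$. Along a further subsequence, for each $v\in H$,
\[
\frac1m\sum_{j\le m:\ h_m(j)=v}\delta_{\xi_j}\longrightarrow\pi_v(x)\,\de x\quad\text{weakly},
\qquad\text{with }\pi_v\ge0,\quad\sum_{v\in H}\pi_v=1.
\]
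Fix $\mathbf v\in H^N$ and set
\[
J_m(\Phi)=m^{-N}\sum^{\neq}_{j_1,\dots,j_N\le m}\Phi(\xi_{j_1},\dots,\xi_{j_N})\prod_{i=1}^N\one\{h_m(j_i)=v_i\}.
\]
For continuous $\Psi$, we have $J_m(\Psi)\to\int\Psi\prod_i\pi_{v_i}(x^{(i)})$. The same holds for $\Phi=\Phi_{D,\mathbf v}$, since $\limsup_m|J_m(\Phi)-J_m(\Psi)|\le\|\Phi-\Psi\|_1$ for each chosen $\Psi$. By \eqref{eq:Dm}, $J_m(\Phi_{D,\mathbf v})=0$. Therefore $\Phi_{D,\mathbf v}\prod_i\pi_{v_i}(x^{(i)})=0$ almost everywhere, for all $\mathbf v\in H^N$.

Order $H$, let $h(x)$ be the first $v\in H$ with $\pi_v(x)>0$, and set $t=h-f$. Then $\sum_i(\delta_{h(x^{(i)})}-\delta_{t(x^{(i)})})=D$ almost everywhere on the set where the density of $\XX$ is positive. This proves (i) and (ii). The measure $D$ is integer-valued with total mass zero, so Step~2 gives (iii).
\end{proof}

\section{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:per}}\label{app:exact}

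Here and in Appendix~\ref{app:all}, $f(x)$ is the matrix with entries
\[
f(x)_{i,l}=\one\{\ell(x_i)=l\},\qquad i\in I,\quad 1\le l\le N.
\]
If $\XX_I$ is a Latin hypercube, then $\sum_{x\in\XX}f(x)$ is the all-ones matrix $\mathbf J$, and Theorem~\ref{thm:flow} provides $t$, $h$ and $D$. The sum of the entries increases by $\iota$ along each arrow, so there is no directed cycle.

Let $n_v=\#\{x\in\XX:h(x)=v\}$. If $v$ is not an atom of $D$, then $n_v$ is also the number of points in $\{t=v\}$, a set disjoint from $\{h=v\}$. Hence
\[
\EE n_v\le\EE n_v^2=\int_{\{h=v\}\times\{t=v\}}\rho^{(2)}_\XX\le\|g_\XX\|_\infty\,(\EE n_v)^2 .
\]
We conclude that
\begin{equation}\label{eq:pcf}
\|g_\XX\|_\infty\ge1/\EE n_v\qquad\text{whenever }D(\{v\})=0\text{ and }\EE n_v>0.
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:exact}]
Choose distinct $i,i'\in I$ and let $c(x)=(\ell(x_i),\ell(x_{i'}))$. Then $F=\per_N/N!$. For $N\ge3$, the set $\{\nabla\per_N=0\}$ has codimension at least $5$ in $\CC^{N\times N}$ \cite[Lemma~2.3]{vzG}. So Theorem~\ref{thm:flow}(iii) applies. After translating $t$ and $h$, we have $D=\delta_{\mathbf J}-\delta_0$. The $N$ arrows of $\XX$ therefore form a single path
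\[
0=V_0\to V_1\to\dots\to V_N=\mathbf J .
\]
The matrix $V_k$ is the sum of $f$ over $k$ points of $\XX$. Its rows are thus the indicators of $k$-element sets of levels.

Fix such a matrix $v$. If $V_k=v$, then each of the $\iota-1$ independent uniform permutations linking coordinate $i$ to the other coordinates of $I$ maps a given $k$-element set onto another given one. Hence
\[
\PP(V_k=v)\le\binom Nk^{1-\iota}.
\]
So $V_k$ takes at least $\binom Nk^{\iota-1}$ values with positive probability. For $k=1,\dots,N$, these are all distinct values of $h$, and Theorem~\ref{thm:flow}(ii) gives the bound on the rank. For $k=\lfloor N/2\rfloor$ and any such value $v$, we have $D(\{v\})=0$ and $n_v=\one\{V_k=v\}$. Then \eqref{eq:pcf} gives the bound on the pcf.
\end{proof}

\begin{proof}[Proof that the bounds are attained]
The construction is a probabilistic form of Grenet's \cite{Grenet}. Order the points of a uniform Latin hypercube sample of $[0,1]^\iota$ by their first coordinate, and let $V_k$ be the sum of $f$ over the first $k$ points. Then $(V_k)$ is a Markov chain, and $V_k$ is uniform on a set of $\binom Nk^{\iota-1}$ matrices. Take $e_k=(V_{k-1},V_k)$ as states.

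Each state determines a cell of $[0,1]^\iota$, and the probabilities $w_e$ attached to one cell sum to $N^{1-\iota}$. Above each cell, divide the range of one coordinate outside $I$ into intervals of lengths $N^{\iota-1}w_e$. This partitions $[0,1]^d$ into boxes $A_e$ of volumes $w_e/N$. Lemma~\ref{lem:chain}, with $\rho=N$ on $[0,1]^d$, gives a DPP whose projection is the required sample.

Suppose that $e$ ends at a value $v$ of $V_k$, and that $e'$ starts at a value $v'$ of $V_l$. If $v\le v'$ entrywise, the Markov property gives
\[
\gamma(e,e')=\frac{\PP(V_k=v\mid V_l=v')}{\PP(V_k=v)}=\bigg(\binom Nk\Big/\binom lk\bigg)^{\iota-1}.
\]
Otherwise $\gamma(e,e')=0$. At most one of $\gamma(e,e')$ and $\gamma(e',e)$ is nonzero, so $g_\XX\le\binom N{\lfloor N/2\rfloor}^{\iota-1}$. For $x\in A_e$, the function $K(x,\cdot)$ depends only on $v$, so $\rk K\le\sum_{k=1}^N\binom Nk^{\iota-1}$.
\end{proof}

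\begin{proof}[Proof of Corollary~\ref{cor:per}]
The matrix $A=A_0+\sum_eu_ev_e^\top$ has determinant $N!$. Let $M_{ee'}=v_e^\top A^{-1}u_{e'}$, so that $\rk M\le r$. By Sylvester's identity,
\[
\frac1{N!}\det\Big(A_0+\sum_ez_eu_ev_e^\top\Big)=\sum_{S\subseteq E}\det M_S\prod_{e\in S}(z_e-1).
\]
This polynomial is multiaffine, and its coefficients are nonnegative with sum $1$. It is thus the generating polynomial of a random set $Z\subseteq E$ with $\PP(S\subseteq Z)=\det M_S$. By \eqref{eq:per}, $c$ maps $Z$ bijectively onto the graph of a uniform permutation. In particular, the $M_{ee}$ with a given value of $c(e)$ sum to $1/N$.

Discard the elements with $M_{ee}=0$. Partition $[0,1]^3$ into boxes $A_e$ of volumes $M_{ee}/N$, where $A_e$ is the product of the cell $c(e)$ and an interval. Put an independent uniform point in $A_e$ for each $e\in Z$. This is a DPP with kernel $M_{ee'}/|A_{e'}|$ on $A_e\times A_{e'}$, which has rank at most $r$. Its first two coordinates form a uniform Latin hypercube sample, so \eqref{eq:exact} gives $r\ge2^N-1$.
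\end{proof}

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\begin{proof}
Take $f,t,h,D$ as at the beginning of Appendix~\ref{app:exact}. Form the directed graph whose edges are the pairs $(v,v')$ that occur as an arrow of $\XX$ with positive probability. Let $\cV$ be the set of their endpoints. The difference $v'-v$ determines a cell of $[0,1]^\iota$. Since $\XX_I$ has intensity $N$, each edge carries at most $N^{1-\iota}$ points in expectation.

Put $r=\lceil\iota\log N\rceil$ and $\Delta=3r^\iota$. We claim that, for large $N$,
\begin{equation}\label{eq:V}
|\cV|\ge\frac{N^\iota}{12\,r^{\iota+1}} .
\end{equation}
To prove this, we may assume that $|\cV|\le N^\iota$.

\emph{Most points lie on long paths.} Split the arrows of $\XX$ into directed paths from negative to positive atoms of $D$. There are at most $N^2$ possible pairs $(s,s')$ of endpoints. If such a pair is joined by a path with fewer than $2r$ arrows, then each row of $s'-s$ has fewer than $2r$ nonzero entries. The points of any path from $s$ to $s'$ then project into a fixed set of at most $(2r)^\iota$ cells. As $\iota\ge3$, the expected number of points on these short paths is at most
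\[
N^2(2r)^\iota N^{1-\iota}\le(2r)^\iota\le N/2
\]
for large $N$. Call $r$ consecutive arrows of one of the paths a \emph{segment}. A path with $k\ge2r$ arrows contains at least $k/2$ segments. So the expected number of segments is at least $N/4$.

\emph{The graph cannot keep branching.} Let $\cV_0=\cV$, and let $\cV_{j+1}$ be the set of vertices with at least $\Delta$ edges going into $\cV_j$. A vertex of $\cV_r$ would start at least $\Delta^r=3^rr^{\iota r}>N^\iota(r!)^\iota$ directed walks of length $r$. However, the endpoints of such a walk determine the multiset of levels it uses in each coordinate. So at most $(r!)^\iota$ of these walks join two given vertices. Since $|\cV|\le N^\iota$, it follows that $\cV_r=\emptyset$.

\emph{Counting segments.} Write a segment as $v_r\to\dots\to v_0$. Since $v_0\in\cV_0$ and $v_r\notin\cV_r$, there is $j<r$ with $v_j\in\cV_j$ and $v_{j+1}\notin\cV_{j+1}$. For each $j$, at most $\Delta|\cV|$ edges go from $\cV\setminus\cV_{j+1}$ to $\cV_j$. Each point occupies a given position in at most one segment. Taking expectations,
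\[
N/4\le r\,\Delta\,|\cV|\,N^{1-\iota},
\]
which is \eqref{eq:V}.

Finally, $D$ has at most $2N$ atoms. Every other vertex $v\in\cV$ satisfies $\EE n_v>0$ and is a value of $h$. Theorem~\ref{thm:flow}(ii) gives $\rk K\ge|\cV|-2N$. Since $\sum_v\EE n_v=N$, inequality \eqref{eq:pcf} gives $\|g_\XX\|_\infty\ge(|\cV|-2N)/N$. Both bounds now follow from \eqref{eq:V}.
\end{proof}

\end{document}
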